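# Conditioning of equispaced matrices of Slepian prolate functions near the Nyquist rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The square matrix obtained by sampling the first $N$ Prolate Spheroidal Wave Functions of parameter $c$ on a uniform grid of $[-1,1]$, with $N$ nodes and step $h$, is considered. We determine the exact order of its condition number as $N\to\infty$ when three quantities are held fixed: the excess $a=2/h-2c/\pi$ over the Nyquist rate, and the distances from the two extreme nodes to $\pm1$, counted in steps and assumed to lie in $[0,1]$. If both distances lie in $(0,1)$, the order is $1$, $\log\log N$ or $(\log N)^{|a|-1/2}$ according as $|a|<\frac12$, $|a|=\frac12$ or $|a|>\frac12$. For the grid $-1+2j/N$ with $c=\pi N/2$, whose matrix has been treated as orthonormal in compressed sensing, the order is $\log\log N$. Shifting this grid by half a step brings the condition number below $2$ for every $N$. The main ingredient is a reduction to three local Riemann–Hilbert problems.

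*Key words:* Slepian functions, equispaced interpolation, condition number, Nyquist rate, Riemann–Hilbert problem.

*MSC:* 33E10; 41A05; 65F35; 94A20

## 1 Introduction

A signal of bandwidth $c$ observed on $[-1,1]$ has about $2c/\pi$ degrees of freedom. This number can be read in two ways. It counts the Nyquist samples inside the interval, and it counts the Prolate Spheroidal Wave Functions (PSWF) $\varphi_k$ which keep most of their energy there. One passes from the second description to the first through the square matrix
$$U=\big(\sqrt h\,\varphi_k(t_j)\big)_{0\le j,k<N},$$
where the nodes $t_j$ are equispaced with step $h$ and $N$ is close to $2c/\pi$.

In his work on compressed sensing with PSWF, Gosse [6, Lemma 1(2)] introduces this matrix for $t_j=-1+2j/N$ and treats it as orthonormal in order to estimate its coherence. His recovery theorems don't depend on this point, but it raises a question: *how far from orthonormal is $U$?* For polynomials, the analogous matrix is exponentially ill-conditioned. We shall prove that, on Gosse's grid and with $a=N-2c/\pi$ fixed, the condition number satisfies
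$$\kappa(U)\asymp\begin{cases}\log\log N,&|a|\le\frac12,\\[2pt] (\log N)^{|a|-1/2}\sqrt{\log\log N},&|a|>\frac12.\end{cases}\tag{1}$$

Earlier sampling results use either more nodes or fewer functions. Walter and Shen [17] obtain discrete orthogonality over the whole Nyquist lattice, and truncations of their series are estimated in [7]. Stroschein [16] shows that the Nyquist samples inside the interval suffice for the first $2c/\pi-A\log c$ functions, with $A$ a suitable constant. This leaves out the transition region of the eigenvalues. Bass and Gröchenig [1] reach $N\simeq2c/\pi$, but with $O(N\log N)$ random nodes. It has also been observed that $\varphi_N$ oscillates almost uniformly in this regime [18]. The square case is not a small perturbation of the infinite lattice, because the last columns come from functions which have half of their energy outside $[-1,1]$.

In §2, we first treat the midpoint grid with $c=\pi N/2$. Theorem 1 gives $\kappa(U)<2$ for every $N$, through a sampling inequality with optimal lower constant. A version of the Landau–Pollak dimension theorem which uses only $2c/\pi$ point values follows. We then state the main result, Theorem 2, which contains (1). It shows that, for fixed grid parameters, $\kappa(U)$ stays bounded exactly when three numbers lie in $(-\frac12,\frac12)$. This threshold is akin to the Kadec and Muckenhoupt conditions for bases of exponentials [8].

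§3 reduces the problem to three entire functions of $v=\operatorname{artanh}t$, living on an interval of length comparable to $\log N$. This change of scale explains the logarithms in (1).

In §4, the samples become the jumps in three Riemann–Hilbert problems. Two of them involve a shift, which we remove by the classical device of conformal welding [12]. Liouville's theorem ties the three together and yields both the upper and the lower bounds.

To the best of our knowledge, the conditioning of the square equispaced matrix has not been determined before.

## 2 Prolate spheroidal wave functions on a uniform grid

### 2.1 Notation and classical facts

We write $\|\cdot\|$ for the norm of $L^2(-1,1)$ and for the Euclidean norm, and $\|\cdot\|_{\mathbb R}$ for the norm of $L^2(\mathbb R)$. Let
$$\mathcal Fu(t)=\sqrt{\frac c{2\pi}}\int_{-1}^1e^{ictx}u(x)\,dx,\qquad \mathcal Du=-\big((1-t^2)u'\big)'+c^2t^2u.$$
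The operator $\mathcal F$ is an isometry from $L^2(-1,1)$ onto the space $PW_c$ of functions of $L^2(\mathbb R)$ with spectrum in $[-c,c]$. The PSWF form a real orthonormal basis of $L^2(-1,1)$, and
$$\mathcal F\varphi_k=i^k\sqrt{\lambda_k}\,\varphi_k,\qquad \mathcal D\varphi_k=\chi_k\varphi_k,\qquad k\ge0.\tag{2}$$
Here $1>\lambda_0>\lambda_1>\dots>0$ and $\chi_0<\chi_1<\dots$. The function $\varphi_k$ has the parity of $k$ and exactly $k$ zeros in $(-1,1)$; see [13]. Extended to $\mathbb R$ by (2), the functions $\sqrt{\lambda_k}\varphi_k$ form an orthonormal basis of $PW_c$.

Fix $a\in\mathbb R$ and $\tau_+,\tau_-\in[-\frac12,\frac12]$, and put
$$h=\frac2{N-\tau_+-\tau_-},\qquad t_j=-1+\Big(j+\frac12-\tau_-\Big)h,\qquad c=\frac\pi h-\frac{\pi a}2.\tag{3}$$
The nodes $t_0$ and $t_{N-1}$ lie at distances $(\frac12-\tau_-)h$ and $(\frac12-\tau_+)h$ from $-1$ and $1$. The midpoint grid is $\tau_\pm=0$, and Gosse's grid is $\tau_\pm=\mp\frac12$. We set
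$$\sigma=N-\frac{2c}\pi=a+\tau_++\tau_-.$$
Let $V_N$ be the real span of $\varphi_0,\dots,\varphi_{N-1}$. We regard $U$ as the map $f\mapsto(\sqrt hf(t_j))_{0\le j<N}$ on $V_N$, and put $\kappa(U)=\|U\|\|U^{-1}\|$. Constants in $O$, $\lesssim$ and $\asymp$ may depend on $a,\tau_\pm$, but not on $N$.

The Landau–Widom theorem [11] states that, for fixed $0<\alpha<1$, the number of $\lambda_k$ exceeding $\alpha$ is $\frac{2c}\pi+\frac{\log c}{\pi^2}\log\frac{1-\alpha}\alpha+o(\log c)$. Together with the Plancherel–Pólya inequality, it gives
$$\lambda_{N-1-n}\to\tfrac12\quad(n\text{ fixed}),\qquad h\sum_{j\in\mathbb Z}|f(t_j)|^2\lesssim\|f\|_{\mathbb R}^2\lesssim\|f\|^2\quad(f\in V_N).\tag{4}$$
Finally, let $c_0=\pi/h$ and $S(t)=\sqrt h\,\sin(c_0t)/(\pi t)$. The translates $S_j=S(\cdot-t_j)$, $j\in\mathbb Z$, form an orthonormal basis of $PW_{c_0}$.

### 2.2 The midpoint grid: a bound valid for every $N$

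**Theorem 1** *Let $N\ge1$, $c=\pi N/2$ and $t_j=-1+(2j+1)/N$. For every nonzero $f\in V_N$,*
$$\frac12\|f\|_{\mathbb R}^2<\frac2N\sum_{j=0}^{N-1}|f(t_j)|^2\le\|f\|_{\mathbb R}^2.\tag{5}$$
*Moreover $\kappa(U)<2$. The factor $\frac12$ cannot be replaced by a larger constant independent of $N$.*

The proof combines Landau's window argument for locating the eigenvalue $\frac12$ [9] with the sign argument behind the $\tan2\theta$ theorem of Davis and Kahan [4].

**Proof:** We work in $PW_c$, noting that $c=c_0$. Let $Q$ be the orthogonal projection onto the span of $S_0,\dots,S_{N-1}$. The middle term of (5) is $\|Qf\|_{\mathbb R}^2$, which gives the upper bound.

The windows $\sqrt{2/h}\,\cos(c(t-t_j))\mathbf 1_{|t-t_j|\le h/2}$ are orthonormal. They are supported inside $[-1,1]$ for $0\le j<N$ and outside $(-1,1)$ otherwise. The scalar product of $f\in PW_c$ with the $j$-th window is $\langle Lf,S_j\rangle$, where $L$ multiplies $\mathcal F^{-1}f$ by
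$$\frac{\sqrt2}\pi\int_{-\pi/2}^{\pi/2}\cos u\,\cos(xu)\,du>\frac1{\sqrt2}\qquad(|x|<1).$$
If $f=Qf$ and $\|f\|_{\mathbb R}=1$, Bessel's inequality yields $\|f\|\ge\|QLf\|_{\mathbb R}\ge\langle Lf,f\rangle>1/\sqrt2$. In the same way, a nonzero $f\in\ker Q$ has more than half of its energy outside $[-1,1]$.

Let $T$ be the self-adjoint operator of the form $\|f\|^2-\frac12\|f\|^2_{\mathbb R}$. Its eigenvalues are $\lambda_k-\frac12$. We have shown that its form is positive on the range of $Q$ and negative on the kernel. Hence $\lambda_{N-1}>\frac12>\lambda_N$, and $J=2Q-1$ satisfies
$$TJ+JT=2QTQ-2(1-Q)T(1-Q)>0.$$
Let $f\in V_N$ be an eigenvector, with eigenvalue $\mu$, of the compression of $J$ to $V_N$. Since $Tf\in V_N$,
$$0<\langle(TJ+JT)f,f\rangle=2\mu\langle Tf,f\rangle.$$
As $T$ is positive on $V_N$, we get $\mu>0$, which is the lower bound in (5).

Since $\|f\|^2\le\|f\|^2_{\mathbb R}<2\|f\|^2$ on $V_N\setminus\{0\}$, the singular values of $U$ lie in $(2^{-1/2},2^{1/2})$. The optimality of $\frac12$ is proved at the end of §3.1. □

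**Corollary 1** *In the setting of Theorem 1, let $f\in PW_c$ be real and let $I_Nf\in V_N$ interpolate $f$ at the $N$ nodes. Then*
$$\|f-I_Nf\|_{\mathbb R}^2\le4\int_{|t|>1}|f(t)|^2dt.$$

**Proof:** By (5), $I_N$ is a projection of norm at most $\sqrt2$. A nontrivial projection in a Hilbert space has the same norm as its complement, so $\|f-I_Nf\|_{\mathbb R}^2\le2\operatorname{dist}(f,V_N)^2$. Since $\lambda_N<\frac12$, this squared distance is at most $2\int_{|t|>1}|f|^2$. □

Landau and Pollak [10] proved an estimate of this form for the orthogonal PSWF expansion, and showed that it fails for sums of sinc functions. Corollary 1 shows that the Nyquist samples themselves do carry enough information.

### 2.3 The condition number for general grids

Define $p=\max(a,\tau_+,\tau_-)$, $q=-\min(a,\tau_+,\tau_-)$, and
$$\Lambda(\alpha)=\begin{cases}1,&\alpha<\frac12,\\ \sqrt{\log\log N},&\alpha=\frac12,\\ (\log N)^{\alpha-1/2},&\alpha>\frac12.\end{cases}$$

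**Theorem 2** *Fix $a\in\mathbb R$ and $\tau_\pm\in[-\frac12,\frac12]$, and let the grid and $c$ be given by (3). As $N\to\infty$, $\|U\|\asymp1$ and*
$$\kappa(U)\asymp\begin{cases}\log\log N,&\max(p,q)=\frac12,\\ \Lambda(p)\Lambda(q),&\text{otherwise.}\end{cases}\tag{6}$$
*In particular, $\kappa(U)$ stays bounded if and only if $|a|$, $|\tau_+|$ and $|\tau_-|$ are all smaller than $\frac12$.*

The choice $\tau_\pm=\mp\frac12$ gives (1). The rest of the paper proves Theorem 2.

## 3 Slow modes and their three profiles

From now on $N$ is large, and
$$\ell=\tfrac12\log c,\qquad R=c^{1/100},\qquad \beta_k=\frac{\chi_k-c^2}{2c}.$$
A point $t$ or $x$ of $(-1,1)$ is written as $\tanh v$. Thus $dv=\cosh^2v\,dt$ and $1-|t|\asymp c^{-|v|/\ell}$. A quantity attached to $f$ is called **negligible** if it is $O(c^{-\varepsilon}\|f\|)$ for some fixed $\varepsilon>0$. Multiplication by a power of $\ell$ preserves this property.

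### 3.1 Asymptotics in the transition region

Estimates of the following type are classical, see [15] and [2]. We include a proof of the form we need.

**Lemma 1** *There are real numbers $A_k$ and an absolute constant $C_0$ such that, for $c(1-|t|)\ge C_0(1+|\beta_k|)^2$,*
$$\varphi_k(t)=A_k\cosh v\left[\cos\Big(ct+\beta_kv-\frac{k\pi}2\Big)+O\Big(\frac{(1+|\beta_k|)^2}{c(1-|t|)}\Big)\right].\tag{7}$$
*Moreover, for each fixed $n\ge0$,*
$$\ell\beta_{N-1-n}\to\frac\pi2\Big(\sigma-n-\frac12\Big).\tag{8}$$

**Proof:** Let $u$ be a nonzero real solution of $\mathcal Du=(c^2+2c\beta)u$. Then $Y=\sqrt{1-t^2}\,u$ satisfies
$$Y''+(c^2+\Delta)Y=0,\qquad\Delta=\frac{2c\beta}{1-t^2}+\frac1{(1-t^2)^2}.$$
The function $Z=(Y-iY'/c)e^{-i(ct+\beta v)}$ therefore solves
$$Z'=\frac{iZ}{2c(1-t^2)^2}+\frac{i\Delta}{2c}\,\overline Z\,e^{-2i\beta v}e^{-2ict}.$$
We integrate from $0$ to $t$, and integrate $e^{-2ict}$ by parts in the last term. For $c(1-|t|)\ge1$, this gives
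$$|Z(t)-Z(0)|\lesssim\frac{(1+|\beta|)^2}{c(1-|t|)}\sup_{[0,t]}|Z|.$$
In the stated range, the supremum is then at most $2|Z(0)|$. For $u=\varphi_k$, parity gives $Z(0)=i^{-k}A_k$ with $A_k$ real. This proves (7).

Now let $\beta=O(1/\ell)$, and let $u$ be the solution which is regular at $1$, with $u(1)=1$. In the variable $z=c(1-t)$, the equation reads
$$\big(z(1-\tfrac z{2c})u_z\big)_z+\big(z(1-\tfrac z{2c})+\beta\big)u=0.$$
Hence $u$ tends to the Bessel function $J_0(z)$ in $C^1$ on bounded sets.

Let $\theta(t)$ be the continuous argument of $Y-iY'/c$ with $\theta(1^-)=\pi/2$. It crosses $\frac\pi2+\pi\mathbb Z$ exactly at the zeros of $u$, and it increases there. So it equals $-(m-\frac12)\pi$ at the $m$-th zero counted from $1$. The $m$-th zero of $J_0$ is $(m-\frac14)\pi+O(1/m)$. We apply the estimate on $Z$ at the $m$-th zero of $u$, and let first $c$ and then $m$ tend to infinity. This yields, uniformly for bounded $\ell\beta$,
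$$\theta(0)=\frac\pi4-c-\ell\beta+o(1).$$
If $\theta(0)=-k\pi/2$, then $u$ is even or odd and has $k$ zeros in $(-1,1)$, so $\beta=\beta_k$. The intermediate value theorem gives (8). □

**End of the proof of Theorem 1:** Let $a=\tau_\pm=0$ and $k=N-1-n$, with $n$ fixed. Where (7) doesn't apply, the Bessel limit gives $|\varphi_k|\lesssim\sqrt c\,|A_k|$. Integrating the square of (7) thus yields $1=A_k^2(\ell+O(1))$. At the nodes, $ct_j-k\pi/2\equiv n\pi/2$ modulo $\pi$, so
$$\|U\varphi_k\|^2=A_k^2\Big(\int_{-\ell}^\ell\cos^2\Big(\beta_kv+\frac{n\pi}2\Big)dv+O(1)\Big)\longrightarrow1+\frac1{\pi(n+\frac12)}.$$
On the other hand $\|\varphi_k\|^2_{\mathbb R}=1/\lambda_k\to2$. Since $n$ is arbitrary, $\frac12$ is optimal. □

### 3.2 Removing the fast modes

Let $\Pi$ be the orthogonal projection onto the **fast** modes, those with $\beta_k<-R$. Let $W$ be the real span of the other modes with $k<N$, which we call **slow**. By (8), they satisfy $-R\le\beta_k\le C/\ell$. For $y\in\mathbb R^N$, put $Ey=\sum_{0\le j<N}y_jS_j$, so that $\|Ey\|\le\|y\|$.

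**Lemma 2** *For $f\in V_N$,*
$$\|\Pi f-\Pi EUf\|\lesssim\|f\|/R.\tag{9}$$

**Proof:** We have $(\mathcal D-c^2)u=-(1-t^2)(u''+c^2u)+2tu'$ and $c^2-c_0^2=O(c)$. For $u\in PW_{2c}$, Bernstein's inequality therefore gives
$$2cR\,\|\Pi u\|\le\|(\mathcal D-c^2)u\|\lesssim\|(1-t^2)(u''+c_0^2u)\|+c\|u\|_{\mathbb R}.\tag{10}$$
Put $y_j=\sqrt hf(t_j)$ for all $j\in\mathbb Z$, and write $f-EUf=u_1+u_2$ with
$$u_1=f-\sum_{j\in\mathbb Z}y_jS_j,\qquad u_2=\sum_{j\notin[0,N)}y_jS_j.$$
Both terms have norm $O(\|f\|)$ in $L^2(\mathbb R)$, by (4). By Poisson's formula, the spectrum of $u_1$ lies within $\pi|a|/2$ of $\pm c_0$. Hence $\|u_1''+c_0^2u_1\|_{\mathbb R}\lesssim c\|f\|$.

For $u_2$, we use the identity $t(S''+c_0^2S)=-2S'$. Since $|t_j|\ge1$ for $j\notin[0,N)$, we have on $[-1,1]$
$$(1-t^2)|S_j''+c_0^2S_j|\le4|S_j'|\lesssim\frac{c\sqrt h}{h+|t-t_j|}.$$
Hilbert's inequality gives $\|(1-t^2)(u_2''+c_0^2u_2)\|\lesssim c\|f\|$. Now apply (10). □

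Testing $\mathcal D$ on a constant shows that $\chi_0\le c^2/3$, so $\varphi_0$ is fast. Then (9) gives $\|U\varphi_0\|\ge1-o(1)$. With (4), this proves $\|U\|\asymp1$.

### 3.3 The profiles of a slow function

To $f=\sum f_k\varphi_k\in W$ we attach three entire functions,
$$F_0(v)=\sum_k i^kA_kf_ke^{-i\beta_kv},\qquad F_\pm(v)=\frac12\sum_k(\pm1)^k\lambda_k^{-1/2}A_kf_ke^{-i\beta_kv}.\tag{11}$$
The index $r$ will always run over $\{0,+,-\}$. Put $\hat f=\mathcal F^{-1}f$.

**Lemma 3** *Let $f\in W$. Uniformly for $|v|\le0.8\ell$,*
$$\begin{aligned}f(t)&=\cosh v\,\big[\operatorname{Re}(e^{-ict}F_0(v))+\text{negligible}\big],\\ \hat f(x)&=\cosh v\,\big[e^{-icx}F_+(v)+e^{icx}F_-(-v)+\text{negligible}\big].\end{aligned}\tag{12}$$
*On the real axis,*
$$|F_r|\lesssim R^{1/2}\|f\|,\qquad|F_r'|\lesssim R^{3/2}\|f\|.\tag{13}$$
*Moreover,*
$$\sum_r\|F_r\|_{L^2(|v|\le0.8\ell)}\lesssim\|f\|\lesssim\sum_r\|F_r\|_{L^2(|v|\le0.55\ell)}.\tag{14}$$
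*In particular, $|A_k|\asymp\ell^{-1/2}$ for all slow modes.*

**Proof:** If $|\beta_k-b|\le1$, then (7) shows that the scalar product of the slow mode $\varphi_k$ with $\cosh v\,e^{i(ct+bv)}\mathbf 1_{|v|\le1}$ has modulus $\gtrsim|A_k|$. Bessel's inequality, applied for $O(R)$ values of $b$, gives $\sum A_k^2\lesssim R$ over the slow modes. This implies (13). With (2) and (7), it also gives (12), the errors being $O(R^{5/2}c^{-0.2}\|f\|)$.

We square (12) and integrate over $|v|\le\gamma\ell$, where $\gamma\le0.8$. The terms containing $e^{\pm2ict}$ are $O(R^2c^{-0.2}\|f\|^2)$ after an integration by parts. So, up to negligible errors, the norms of $f$ and $\hat f$ on this set equal the $L^2(|v|\le\gamma\ell)$ norms of $F_0/\sqrt2$ and of the pair $(F_+,F_-)$. This proves the first half of (14).

The second half is an uncertainty principle, as in [5]. The set $I=\{t:|v|>0.55\ell\}$ has measure $O(c^{-0.55})$, so $\mathbf 1_I\mathcal F\mathbf 1_I$ has Hilbert–Schmidt norm $O(c^{-0.05})$. Consequently
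$$\|f\|\le\|(1-\mathbf 1_I)f\|+\|(1-\mathbf 1_I)\hat f\|+O(c^{-0.05})\|f\|,$$
which completes (14). The last claim is the case $f=\varphi_k$. □

For $\eta\ge0$, let $f^\eta=\sum e^{\beta_k\eta}f_k\varphi_k$. The profiles of $f^\eta$ are $F_r(\cdot+i\eta)$, so (14) also applies on horizontal lines of the upper half-plane. Since $\beta_k\le C/\ell$, we have $\|f^{\eta'}\|\lesssim\|f^\eta\|$ for $0\le\eta\le\eta'\le\ell$.

## 4 Riemann–Hilbert problems and the order of the condition number

In §§4.1–4.3, we take $f\in W$ and $y=Uf$. We write $\|\cdot\|_2$ for the norm of $L^2(|v|\le0.6\ell)$.

### 4.1 The samples as boundary data

*Interior nodes.* Let $\psi$ be the digamma function. It satisfies $\operatorname{Im}\psi(\frac12+iu)=\frac\pi2\tanh\pi u$ for real $u$, and $\psi(\xi)=\log\xi+O(1/|\xi|)$ for $\operatorname{Re}\xi\ge\frac12$. For $\operatorname{Im}v\ge0$, put
$$\omega_0(v)=e^{i\vartheta}\ell^{-a}\exp\Big(a\,\psi\Big(\frac12-\frac{iv}\pi\Big)\Big),\qquad\vartheta=\frac{\pi t_0}h=\frac\pi2(1-N+\tau_+-\tau_-).$$
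On the real axis $\arg\omega_0=\vartheta-\frac{\pi a}2\tanh v$, while $ct_j=\vartheta+\pi j-\frac{\pi a}2t_j$. Define $g_0=2|\omega_0|\operatorname{Re}(F_0/\omega_0)$ on $\mathbb R$, and let $t_j=\tanh v_j$. By (12),
$$g_0(v_j)=\frac{2(-1)^jy_j}{\sqrt h\cosh v_j}+\text{negligible},\qquad|v_j|\le0.6\ell+1.\tag{15}$$
In this range $v_{j+1}-v_j\sim h\cosh^2v_j\lesssim c^{-0.4}$. By (13), the oscillation of $g_0$ between consecutive nodes is negligible. Hence $\|g_0\|_2\lesssim\|y\|+\text{negligible}$.

*Nodes near the ends.* We treat the right end. The left one is obtained by replacing $f(t)$ with $f(-t)$, which exchanges the indices $+$ and $-$. Put
$$G(x)=\cosh v\,F_+(v)\mathbf 1_{|v|\le0.8\ell},\qquad e_j(x)=2^{-1/2}e^{i\pi(j+\frac12-\tau_+)x}\quad(j\in\mathbb Z).$$
The $e_j$ form an orthonormal basis of $L^2(-1,1)$. Let $P$ be the orthogonal projection onto the closed span of those with $j<0$.

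**Lemma 4** *Let $J=c^{3/4}$. Up to a function whose $L^2(dx)$ norm on $|v|\le0.6\ell$ is negligible,*
$$G-PG=\sum_{0\le j\le J}y_{N-1-j}\,e_j.\tag{16}$$

**Proof:** We may assume $\|f\|=1$. We start from
$$y_{N-1-j}=\sqrt{\frac{ch}{2\pi}}\int_{-1}^1e^{-ich(j+\frac12-\tau_+)x}\,e^{icx}\hat f(x)\,dx,$$
and turn this into $\langle G,e_j\rangle$ in four steps. The errors are measured in $\ell^2(0\le j\le J)$.

- Replacing $ch=\pi+O(1/c)$ by $\pi$ costs $O(J/c)$, by Taylor expansion of the exponential and Bessel's inequality.
- Discarding the set $|v|>0.8\ell$ costs $O(J^{1/2}c^{-0.4})$.
- The remainder in (12) contributes a negligible amount, by Bessel's inequality.
- The term containing $F_-$ oscillates at frequency at least $c$. By (13), its amplitude has total variation $O(R^{3/2}c^{0.4})$. So it costs $O(J^{1/2}R^{3/2}c^{-0.6})$.

All four errors are negligible. It remains to bound
$$\sum_{j>J}\langle G,e_j\rangle e_j(x)=\int K(x-x')\,dG(x'),\qquad K(x)=\sum_{j>J}\frac{e^{i\pi(j+\frac12-\tau_+)x}}{2\pi i(j+\frac12-\tau_+)}.$$
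We have $\|K\|_{L^2(-2,2)}\lesssim J^{-1/2}$, and Abel summation gives $|K(x)|\lesssim1/(J\operatorname{dist}(x,2\mathbb Z))$.

The part of $dG$ carried by $|v'|\le0.6\ell+1$ has mass $O(R^{3/2}c^{0.3})$. The rest has mass $O(R^{3/2}c^{0.4})$, and on its support $\operatorname{dist}(x-x',2\mathbb Z)\gtrsim1-|x|$ whenever $|v|\le0.6\ell$. The norm to be estimated is therefore
$$\lesssim R^{3/2}\big(c^{0.3}J^{-1/2}+c^{0.7}J^{-1}\big),$$
which is negligible. □

For $u_+$ in the range of $P$, define
$$g_+(v)=F_+(v)-\frac{u_+(\tanh v)}{\cosh v},\qquad|v|\le0.6\ell.$$
We call $u_+$ **admissible** if $\|u_+\|\le C_1(\|f\|+\|g_+\|_2)$, where $C_1$ is a large fixed constant. We define $u_-$ and $g_-$ in the same way. The default choice $u_+=PG$ is admissible by (14). With the default choices, (15) and (16) give
$$\sum_r\|g_r\|_2\lesssim\|Uf\|+\text{negligible}.\tag{17}$$

### 4.2 Conformal welding and local estimates

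In the variable $\xi=e^{-i\pi x}$, the function $u_\pm$ is $\xi^{1/2+\tau_\pm}$ times a function of the Hardy space $H^2$ of the unit disc. So it extends to the half-strip $|\operatorname{Re}x|<1$, $\operatorname{Im}x<0$. We now glue this disc to the upper half of the $v$-plane.

The image of the half-strip under $\operatorname{artanh}$ is the part below the real axis of
$$\Omega=\Big\{v:\ \operatorname{Im}v>-\frac\pi4-\frac12\arcsin e^{-2|\operatorname{Re}v|}\Big\}.$$
Let $\zeta$ map $\Omega\cap\{\operatorname{Re}v>0\}$ conformally onto the upper half-plane, with $\zeta(-i\pi/2)=0$ and $\zeta(\infty)=\infty$. By reflection in the imaginary axis, $\zeta$ maps $\Omega$ onto $\mathbb C\setminus[0,\infty)$. As a function of $\xi$, it is real on the diameter $(-1,1)$. By reflection again, it is univalent in the whole unit disc, with a simple zero at $\xi=0$. Thus the two sides of the analytic curve $\zeta(\mathbb R)$ are conformal images of the half-plane $\operatorname{Im}v>0$ and of the disc.

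At a Dini-smooth corner of opening $\pi\gamma$, a conformal map from the disc and its derivative behave like nonzero multiples of the powers $\gamma$ and $\gamma-1$ of the local variable [14, Theorem 3.9]. After an inversion, $\Omega\cap\{\operatorname{Re}v>0\}$ has such a corner at infinity, with $\gamma=\frac12$. Multiplying $\zeta$ by a positive constant, we get
$$\zeta(v)\sim v^2,\qquad\zeta'(v)\sim2v\qquad(v\to\infty\text{ in }\Omega).\tag{18}$$
Also $|\zeta'|\lesssim1+|v|$ throughout $\Omega$, as one sees in the variable $\xi$ near the finite part of the boundary.

We now treat the three profiles together. Put
$$\alpha_0=a,\quad d_0=1,\quad z_0=\frac v\ell;\qquad\alpha_\pm=\tau_\pm,\quad d_\pm=2,\quad z_\pm=\frac{\zeta(v)}{\ell^2}.$$
Let $\omega_\pm$ be a branch of $z_\pm^{\tau_\pm}$ on $\Omega$, multiplied by a unimodular constant, and let
$$\Xi_0=\sqrt{z_0'}/|\omega_0|,\qquad\Xi_\pm=\sqrt{z_\pm'}/\omega_\pm.$$
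We choose the constant so that $\Xi_\pm$ is real on the imaginary axis. Then $\Xi_\pm(-v)=\overline{\Xi_\pm(v)}$ for real $v$. For $\operatorname{Im}v\ge0$,
$$|\omega_r|\asymp\Big(\frac{1+|v|}\ell\Big)^{d_r\alpha_r}\asymp(\ell^{-d_r}+|z_r|)^{\alpha_r},\qquad|z_r'|\asymp\frac1\ell\Big(\frac{1+|v|}\ell\Big)^{d_r-1}.\tag{19}$$
Let $\Gamma_r=z_r([-0.6\ell,0.6\ell])$, equipped with arc length. Regarding $\omega_r$ as a function on $\Gamma_r$, we have
$$\|\omega_r^{-1}\|_{L^2(\Gamma_r)}\asymp\Lambda(\alpha_r),\qquad\|\omega_r\|_{L^2(\Gamma_r)}\asymp\Lambda(-\alpha_r).\tag{20}$$
The same holds on the part of $\Gamma_r$ inside any fixed disc centered at $0$.

Define $H_r$ on one side of $z_r(\mathbb R)$ by
$$F_r(v)=\omega_r(v)\sqrt{z_r'(v)}\,H_r(z_r(v)),\qquad\operatorname{Im}v>0.\tag{21}$$
On the other side, put $H_0(z)=-\overline{H_0(\bar z)}$, and define $H_\pm$ by (21) with $u_\pm(\tanh v)/\cosh v$ in place of $F_\pm$. The latter is a constant multiple of $u_\pm z^{-\tau_\pm}(dz/dx)^{-1/2}$. In this product the powers of $\xi$ cancel, so $H_\pm$ is holomorphic in the whole $\xi$-disc.

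By construction, the jump of $H_r$ across $\Gamma_r$, multiplied by $dz$, is the measure
$$\nu_r=\text{image under }z_r\text{ of }\ g_r\,\Xi_r\,\mathbf 1_{|v|\le0.6\ell}\,dv.$$
Let $D_r$ and $D_r'$ be the open discs centered at $0$ of radii $0.59^{d_r}$ and $0.57^{d_r}$. By (18), the preimage of $D_r$ lies in $|v|<0.6\ell$. Likewise, $D_r'$ contains the image of the rectangle $|\operatorname{Re}v|\le0.55\ell$, $0\le\operatorname{Im}v\le0.1\ell$.

Plemelj's formula and Morera's theorem apply because all the functions involved are locally of Hardy class. They give
$$H_r=B_r+\mathcal C\nu_r,\qquad\mathcal C\nu(z)=\frac1{2\pi i}\int\frac{d\nu(\tilde z)}{\tilde z-z},\tag{22}$$
with $B_r$ holomorphic in $D_r$. Boundary values on $\Gamma_r$ are taken from the side $\operatorname{Im}v>0$.

Let $|\nu_r|$ be the total variation of $\nu_r$, let $M=|a|+4$, and put
$$\mathcal M=\max_{0\le\eta\le\ell/10}\Big(\frac{1+\eta}\ell\Big)^M\|f^\eta\|,\qquad\mathcal N=\sum_r\big(|\nu_r|+\ell^{-1}\|g_r\|_2\big).$$
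By (20) and the Cauchy–Schwarz inequality,
$$\mathcal N\lesssim\Lambda(p)\sum_r\|g_r\|_2.\tag{23}$$
Finally, let $\Theta$ be $1$, $\log\ell$ or $\ell^{|a|-1/2}$ according as $\max(p,q)$ is less than, equal to or greater than $\frac12$.

**Lemma 5** *For $f\in W$ and admissible $u_\pm$, there hold:*

*(i)* $\|\omega_r\,\mathcal C\nu_r\|_{L^2(\Gamma_r)}\lesssim\Theta\|g_r\|_2$;

*(ii)* $\sup_{D_r'}|B_r|\lesssim\mathcal M+\mathcal N$;

*(iii)* $\|f\|\lesssim\Lambda(q)(\mathcal M+\mathcal N)+\Theta\sum_r\|g_r\|_2$;

*(iv)* $\|f^\eta\|\lesssim\big(\ell/(1+\eta)\big)^{M-1}(\mathcal M+\mathcal N)$ *for* $0\le\eta\le\ell/10$.

**Proof:** (i) David's theorem [3] states that the Cauchy integral is bounded on $L^2$ of any curve whose length in each disc is at most a constant times the radius. By (18), $\zeta(\mathbb R)$ is a finite union of Lipschitz graphs. Since the bound is invariant under dilation, it holds on $\Gamma_r$ uniformly in $N$.

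Cut $\Gamma_r$ into the pieces where $2^{-n-1}<\ell^{-d_r}+|z|\le2^{-n}$, for $0\le n\le d_r\log_2\ell$. The $n$-th piece has length $O(2^{-n})$, and $|\omega_r|\asymp2^{-n\alpha_r}$ on it. The $(n,n')$ block of the operator $\omega_r\mathcal C\omega_r^{-1}$ then has norm $O(2^{(|\alpha_r|-1/2)|n-n'|})$. This follows from David's theorem if $|n-n'|\le2$, and from the Hilbert–Schmidt norm otherwise. Summing over $n-n'$ gives (i).

(ii) Fix an integer $m\ge M+|a|+1$. We claim that
$$\iint_{D_r}|H_r|\,|\operatorname{Im}z|^m\,dA\lesssim\mathcal M+\mathcal N.\tag{24}$$
On the preimage of $D_r$ we have $|z_r'|\lesssim1/\ell$. Since $z_\pm$ is real on $\partial\Omega$, it follows that $|\operatorname{Im}z_r|\lesssim(1+|\operatorname{Im}v|)/\ell$.

At height $\operatorname{Im}v=\eta>0$, (19) gives $|\omega_r|^{\pm1}\lesssim(\ell/(1+\eta))^{|a|+1}$. By (14) and (21), the side $\operatorname{Im}v>0$ thus contributes to (24)
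$$\lesssim\frac1\ell\int_0^\ell\|f^\eta\|\Big(\frac{1+\eta}\ell\Big)^{m-|a|-1}d\eta\lesssim\mathcal M.$$
For $r=0$, the other side is symmetric. For $r=\pm$, on the other side,
$$\iint|z^{\tau_\pm}H_\pm|^2dA(z)=\iint|u_\pm|^2\frac{|z_\pm'(v)|}{|1-x^2|}\,dA(x)\lesssim\|u_\pm\|^2.$$
Indeed, $dA(x)/|1-x^2|$ is a Carleson measure in the $\xi$-disc: it is finite, and it is $O(dA(\xi)/|1+\xi|)$ near the circle. As $|z|^{-2\tau_\pm}$ is integrable, this side contributes $O(\ell^{-m}\|u_\pm\|)$ to (24). Admissibility gives $\|u_\pm\|\lesssim\ell^M\mathcal M+\ell\mathcal N$, and (24) follows.

Since $\iint_{D_r}|\mathcal C\nu_r|\,dA\lesssim|\nu_r|$, the bound (24) also holds for $B_r$. Apply Cauchy's formula to $(z^2-b^2)^mB_r(z)$ on the circle $|z|=b$, where $|z^2-b^2|=2b|\operatorname{Im}z|$. Averaging over $0.58^{d_r}<b<0.59^{d_r}$ gives (ii).

(iii) By (21), the $L^2(dv)$ norm of $F_r$ on an interval is the $L^2$ norm of $\omega_rH_r$ on its image. Now combine (14), (20), (22), (i) and (ii).

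(iv) For $\eta\le1$, this follows from (iii). For $\eta\ge1$, Koebe's theorem and (19) show that $z_r(v+i\eta)$ is at distance $\gtrsim(\eta/\ell)^2$ from $\Gamma_r$. Hence, for real $|v|\le0.55\ell$,
$$|F_r(v+i\eta)|\lesssim\ell^{-1/2}(\ell/\eta)^{|a|+3}(\mathcal M+\mathcal N).$$
We conclude by applying (14) to $f^\eta$. □

### 4.3 The limit problem and the upper bound

Put $w_0(z)=\sin(\pi z/2)$ and $w_\pm(z)=\pm\cos(\pi\sqrt z/2)$. Each $w_r$ is univalent in $D_r'$. Because $0.57>\frac12$, the three sets $w_r(D_r')$ cover $[-1,1]$.

**Lemma 6** *Consider a sequence $N\to\infty$, with $f\in W$ and admissible $u_\pm$, along which $\mathcal M+\mathcal N$ is bounded. Along a subsequence, $\nu_r\to\nu_r^\infty$ weakly, $B_r\to B_r^\infty$ locally uniformly in $D_r'$, and*
$$B_r^\infty(z)+\mathcal C\nu_r^\infty(z)=\rho_r(z)\,\Psi(w_r(z))\qquad\big(z\in D_r',\ w_r(z)\notin[-1,1]\big).\tag{25}$$
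*Here $\Psi$ is a single function, holomorphic off $[-1,1]$ and vanishing at infinity. Each $\rho_r$ is holomorphic and zero-free in the unit disc, with constant argument on $[0,1)$. If $\Psi=0$, then $\mathcal M\to0$ along the subsequence.*

**Proof:** The limits of $\nu_r$ and $B_r$ exist by compactness and Lemma 5(ii). We may also assume that $N$ is constant modulo $4$.

For each fixed $\delta\in(0,1]$, the norm $\|f^{\delta\ell}\|$ is bounded. By (8) and Lemma 3, we may assume that the real numbers
$$b_n=\lim\sqrt\ell\,A_{N-1-n}f_{N-1-n}$$
exist, and $\Phi(\xi)=\sum b_n\xi^n$ converges in the unit disc.

The modes with $n\ge n_0$ contribute at most $\exp(\frac12\delta\ell\beta_{N-1-n_0})\|f^{\delta\ell/2}\|$ to $\|f^{\delta\ell}\|$. By (8), this is uniformly small when $n_0$ and then $N$ are large. So (14) allows us to pass to the limit term by term in (11). Using (4) and (8), we obtain
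$$\begin{aligned}\sqrt\ell\,F_0(\ell s)&\to i^{N-1}e^{-i\pi(\sigma-\frac12)s/2}\,\Phi(-ie^{i\pi s/2}),\\ \sqrt\ell\,F_\pm(\ell s)&\to2^{-1/2}(\pm1)^{N-1}e^{-i\pi(\sigma-\frac12)s/2}\,\Phi(\pm e^{i\pi s/2}),\end{aligned}$$
in $L^2$ of each segment $|\operatorname{Re}s|\le0.8$, $\operatorname{Im}s=\delta$. Define $\Psi$, with principal branches, by
$$\Psi\Big(\frac{\xi+\xi^{-1}}2\Big)=\frac{\xi\,\Phi(\xi)}{(1-\xi)^{2\tau_++\frac12}(1+\xi)^{2\tau_-+\frac12}(1+\xi^2)^a},\qquad|\xi|<1.$$
Then $\Psi(\infty)=0$ and $\Psi(\bar w)=\overline{\Psi(w)}$.

For $r=\pm$, (18) shows that $z_\pm(\ell s)\to s^2$. It also shows that $\sqrt\ell\,\omega_\pm\sqrt{z_\pm'}$, evaluated at $\ell s$, tends to a nonzero multiple of $s^{2\tau_\pm+1/2}$. We insert $\xi=\pm e^{i\pi s/2}$ in the definition of $\Psi$. The exponential factors cancel because $\sigma=a+\tau_++\tau_-$. So (21) and (22) give (25), with
$$\rho_\pm(s^2)=\text{const}\cdot\Big(\frac{\sin(\pi s/4)}s\Big)^{2\tau_\pm+\frac12}\Big(\cos\frac{\pi s}4\Big)^{2\tau_\mp+\frac12}\Big(\cos\frac{\pi s}2\Big)^a.$$

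For $r=0$, we have $\omega_0(\ell s)\to e^{i\vartheta}(-is/\pi)^a$. With $\xi=-ie^{i\pi s/2}$ and $\gamma=\pi(1-s)/4$,
$$1-\xi=2\sin\gamma\;e^{i\pi(1+s)/4},\qquad1+\xi=2\cos\gamma\;e^{-i\gamma},\qquad1+\xi^2=-2i\sin\frac{\pi s}2\;e^{i\pi s/2}.$$
Using the value of $\vartheta$, we obtain (25) in the upper half-disc, with
$$\rho_0(s)=(-1)^{N-1}\,i\,(2\sin\gamma)^{2\tau_++\frac12}(2\cos\gamma)^{2\tau_-+\frac12}\Big(\frac{2\pi\sin(\pi s/2)}s\Big)^a.$$
This function is purely imaginary on $(-1,1)$. Hence $\rho_0\cdot(\Psi\circ w_0)$ has the same symmetry as $H_0$, and (25) holds in the lower half-disc too.

Finally, suppose $\Psi=0$. Then every $b_n$ vanishes, so $\|f^{\delta\ell}\|\to0$ for each $\delta$. By Lemma 5(iv),
$$\mathcal M\lesssim\|f^{\delta\ell}\|+(\delta+\ell^{-1})(\mathcal M+\mathcal N),$$
with a constant independent of $\delta$. Thus $\mathcal M\to0$. □

**Proof of the upper bound in Theorem 2:** We claim that, for large $N$, all $f\in W$ and all admissible $u_\pm$,
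$$\mathcal M\lesssim\mathcal N.\tag{26}$$
Otherwise there is a sequence with $\mathcal M=1$ and $\mathcal N\to0$. Then every $\nu_r^\infty$ vanishes, and (25) extends $\Psi$ holomorphically across $[-1,1]$. By Liouville's theorem $\Psi=0$. So $\mathcal M\to0$, a contradiction.

Let $K_N=\Lambda(p)\Lambda(q)+\Theta$, which is comparable to the right side of (6). We combine Lemma 5(iii) with (26), (23) and (17), and absorb the negligible term. This gives $\|f\|\lesssim K_N\|Uf\|$ on $W$.

For $f\in V_N$, we apply this to $f-\Pi f$ and use (9):
$$\|f\|\lesssim K_N(\|Uf\|+\|\Pi f\|)\lesssim K_N\|Uf\|+K_NR^{-1}\|f\|.$$
Hence $U$ is invertible and $\|U^{-1}\|\lesssim K_N$. □

### 4.4 Prescribed jumps and the lower bound

We first show that the jumps can be chosen almost freely.

**Lemma 7** *Fix $r$. Let $\varrho\ge0$ be supported in $[1,\ell/1000]$ if $r=0$, and be even and supported in $1\le|v|\le\ell/1000$ if $r=\pm$. Put $g=\varrho/\Xi_r$. Assume that $\|g\|_2^{-1}$ and the Lipschitz constant of $g$ are bounded by a fixed power of $\ell$. Then there are $f\in W$ and admissible $u_\pm$ such that, for some fixed $\varepsilon>0$,*
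$$\|Uf\|\lesssim\|g\|_2,\qquad\|g_r-g\|_2+\sum_{r'\ne r}\|g_{r'}\|_2=O(c^{-\varepsilon}).$$

**Proof:** We first build $y\in\mathbb R^N$ with $\|y\|\lesssim\|g\|_2$ and $\|\Pi Ey\|=O(c^{-\varepsilon})$.

If $r=0$, take $y_j=\frac12(-1)^j\sqrt h\,\cosh v_j\;g(v_j)$, understood as $0$ off the support of $g$. The sequence $(y_j+y_{j+1})$ has Euclidean norm $O(hc^{0.002})$. For $|\gamma|\le c_0$ we have $c_0^2-\gamma^2\lesssim c^2|1+e^{ih\gamma}|$. Plancherel's theorem then gives $\|(Ey)''+c_0^2Ey\|_{\mathbb R}\lesssim c^{1.002}$, and (10) applies.

If $r=+$, let $G^*(x)=\cosh v\,g(v)$. Since $G^*(-x)=\overline{G^*(x)}$, its coefficients $\langle G^*,e_j\rangle$ are real. They are $O(c^{0.001}/(1+|j|))$, by the total variation of $G^*$. Take $y_{N-1-j}=\langle G^*,e_j\rangle$ for $0\le j\le c^{0.004}$, and let the other entries vanish. Then
$$\sum_{j\ge0}y_{N-1-j}e_j=G^*-PG^*+O(c^{-0.001})\quad\text{in }L^2(-1,1).\tag{27}$$
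We have $1-t^2\le2|t-t_{N-1-j}|+2(j+1)h$. With (10) and the identity for $S$ used in Lemma 2, this gives $\|\Pi S_{N-1-j}\|\lesssim(1+j)/R$. Hence $\|\Pi Ey\|\lesssim c^{0.005}/R$. The case $r=-$ is symmetric.

Now let $f^*=U^{-1}y$. By the upper bound already proved, $\|f^*\|\le\ell^{O(1)}$. So (9) gives $\|\Pi f^*\|=O(c^{-\varepsilon})$. The function $f=f^*-\Pi f^*\in W$ thus satisfies $Uf=y+O(c^{-\varepsilon})$.

For $r=0$, the vector $y$ vanishes at all the nodes entering (16), at both ends. We conclude from (15) and (16), with the default $u_\pm$. For $r=+$, it vanishes at the nodes entering (15) and the left version of (16). We take $u_+=P(G-G^*)$, which is admissible, and use (16) and (27). □

By a *cutoff on $[v_1,v_2]$* we mean the piecewise linear function $\theta$ which equals $1$ on $[2v_1,v_2/2]$ and vanishes off $[v_1,v_2]$. It is extended evenly when $r=\pm$. The densities used below satisfy the assumptions of Lemma 7, by (19) and Cauchy's estimates.

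**Proof of the lower bound in Theorem 2:** *Step 1: a source in one chart excites the other two.* Choose $r\ne r'$ with $\alpha_r=p$ and $\alpha_{r'}=-q$. Let $\theta$ be the cutoff on $[1,\ell/1000]$. We apply Lemma 7 with
$$\varrho=\theta|\Xi_r|^2\Big/\int\theta|\Xi_r|^2dv.$$
By (19), the denominator is comparable to $\Lambda(p)^2$, so $\|Uf\|\lesssim\|g\|_2\asymp1/\Lambda(p)$. Also $\mathcal N=1+o(1)$, so $\mathcal M$ is bounded by (26).

We apply Lemma 6. The limit $\nu_r^\infty$ is a probability measure on $[0,10^{-3}]$, and the other two limit measures vanish. It follows that
$$\Psi(w)=\frac1{2\pi i}\int\frac{w_r'(z)}{\rho_r(z)}\,\frac{d\nu_r^\infty(z)}{w_r(z)-w}.$$
Indeed, by (25), the difference of the two sides is entire and vanishes at infinity.

At $w=w_{r'}(0)$, the integrand is nonzero and has constant argument. Therefore $B_{r'}^\infty(0)\ne0$. Along the subsequence, $|B_{r'}|\gtrsim1$ in a fixed disc centered at $0$. By Lemma 5(i), the contribution of $\mathcal C\nu_{r'}$ to the norm of $F_{r'}$ tends to zero. So (14), (20) and (22) give $\|f\|\gtrsim\Lambda(q)$. Every sequence $N\to\infty$ has such a subsequence, and hence
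$$\|U^{-1}\|\gtrsim\Lambda(p)\Lambda(q).$$

*Step 2: a single critical exponent.* The only remaining case is $\max(p,q)=\frac12>\min(p,q)$, where $\Lambda(p)\Lambda(q)\asymp\sqrt{\log\ell}$. Choose $r$ with $|\alpha_r|=\frac12$, and let $I_1=[1,\ell^{1/4}]$ and $I_2=[\ell^{1/2},\ell^{3/4}]$. The integral of $|dz|/|z|$ over $z_r(I_1)$ or $z_r(I_2)$ is comparable to $\log\ell$. We apply Lemma 7 with one of the following densities, and write $\nu$ for the image of $\varrho\,dv$ under $z_r$.

- If $\alpha_r=\frac12$, take $\varrho=\theta|z_r'|/|z_r|$, with $\theta$ the cutoff on $I_1$. On $z_r(I_2)$ we have $|\mathcal C\nu(z)|\asymp(\log\ell)/|z|$.
- If $\alpha_r=-\frac12$, take $\varrho=\theta|z_r'|$, with $\theta$ the cutoff on $I_2$. On the support of $\nu$, $z/|z|\to1$ by (18). So on $z_r(I_1)$ we have $|\mathcal C\nu|\asymp\log\ell$.

In both cases $\|g\|_2\asymp(\log\ell)^{1/2}$, and $|\omega_r\mathcal C\nu|\asymp|z|^{-1/2}\log\ell$ on the indicated arc. The $L^2$ norm of $\omega_r\mathcal C\nu$ there is thus comparable to $(\log\ell)^{3/2}$. Replacing $\nu$ by $\nu_r$ changes it by $o(1)$.

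On the other hand, (20), Lemma 5(ii), (26) and (23) bound the norm of $\omega_rB_r$ on this arc by $C\Lambda(p)\Lambda(q)\|g\|_2\lesssim\log\ell$. By (14) and (22), we get $\|f\|\gtrsim(\log\ell)^{3/2}$, while $\|Uf\|\lesssim(\log\ell)^{1/2}$. Therefore $\|U^{-1}\|\gtrsim\log\ell\asymp\log\log N$. □

## 5 Conclusion and outlook

Near the Nyquist rate, the conditioning of the square equispaced PSWF matrix is governed by three numbers. One measures the density of the grid, and the other two its position at the ends of the interval. The matrix is uniformly well conditioned exactly when all three lie in $(-\frac12,\frac12)$. The grid of [6] is critical at both ends, so its condition number diverges for every fixed $a$, although very slowly. When $c=\pi N/2$, the midpoint grid is a safe substitute for every $N$.

Theorem 2 concerns fixed parameters, and its constants are not explicit because they come from a compactness argument. In particular, it doesn't cover $|a|\to\infty$. This regime arises, with $|a|\asymp\log c$, when $N$ counts the eigenvalues above a threshold other than $\frac12$. It would also be interesting to know whether well-conditioned nonuniform grids are characterized by a Muckenhoupt condition in the variable $\operatorname{artanh}t$.
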